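\documentclass[onecolumn,prl]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Optimal Error Term for Large $N$ Unitary Harish-Chandra-Itzykson-Zuber Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the logarithm of the unitary Harish-Chandra-Itzykson-Zuber integral with $N^2$ times Matytsin's
functional, evaluated at the empirical spectra of the two matrices. For arbitrary Hermitian matrices of bounded
norm, we prove that the difference is $O(\sqrt N)$. No regularity or weak coupling assumption is made. The order
$\sqrt N$ is attained once the bound on the norms exceeds an absolute constant. If one matrix has only $r$ distinct
eigenvalues, the difference is $O(r\ln N)$, whatever the norms. The proof rests on two quantities that increase
when the eigenvalues are pulled apart.
\end{abstract}

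\maketitle

A large $N$ formula is most useful when one knows how far from it a finite system can be. A basic example in
Random Matrix Theory, with uses ranging from matrix models to high-dimensional inference, is the
Harish-Chandra-Itzykson-Zuber (HCIZ) integral \cite{HC,IZ}
\begin{equation}
{\cal I}(A,B)=\int_{U(N)}{\cal D}\Omega\; e^{N\Tr A\Omega B\Omega^\dag},
\end{equation}
where $A,B$ are $N\times N$ Hermitian matrices and ${\cal D}\Omega$ is the Haar probability measure. Let
$a=(a_i)$ be the eigenvalues of $A$ and $b=(b_j)$ those of $NB$, and write $u(a,b)=\ln{\cal I}(A,B)$. The HCIZ
formula reads
\begin{equation}\label{hciz}
e^{u(a,b)}=\frac{c_N\det M}{\Delta(a)\Delta(b)},\qquad M_{ij}=e^{a_ib_j},\qquad
\Delta(a)=\prod_{i<k}(a_i-a_k),\qquad c_N=\prod_{j=1}^{N-1}j!\,.
\end{equation}

The leading asymptotics was found by Matytsin \cite{Mat} and proved by Guionnet and Zeitouni \cite{GZ,Gui}. We use
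it in the following form (see \cite{BGH} and \cite[Theorem 1.1]{MM}). If the spectra stay in a fixed compact
interval and their empirical distributions converge to $\mu,\nu$, then $N^{-2}\ln{\cal I}$ converges to a limit
$F(\mu,\nu)$, which is weakly continuous for measures on that interval. When
$\Sigma(\mu)=\iint\ln|x-y|\,{\rm d}\mu\,{\rm d}\mu$ and $\Sigma(\nu)$ are finite,
\begin{equation}\label{matytsin}
F(\mu,\nu)=-\frac34+\frac12\int x^2\,{\rm d}(\mu+\nu)-\frac{\Sigma(\mu)+\Sigma(\nu)}2
-\frac12\inf\int_0^1{\rm d}t\int{\rm d}x\,\rho\Big[V^2+\frac{\pi^2}{3}\rho^2\Big],
\end{equation}
where the infimum is over the solutions of $\partial_t\rho+\partial_x(\rho V)=0$ that join $\mu$ to $\nu$. For
atomic measures, $F$ is obtained by continuity. Bun, Bouchaud, Majumdar and Potters \cite{BBMP} rederived
Eq.~(\ref{matytsin}) from the instanton of Dyson's Brownian motion, and raised the question of the subleading
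corrections. The limit has since been extended to generalized Bessel functions \cite{HM}, and a convergent numerical
scheme for it is available \cite{MM}. Corrections in powers of $N^{-2}$ have been studied at weak coupling
\cite{Col,GGN,GN,Nov}, and there is a separate theory for matrices of low rank \cite{GM,HK}. For general bounded
spectra, however, the published estimates known to us only give an error $o(N^2)$ in $\ln{\cal I}$.

In this Letter we find the optimal order of that error. Let $\rho_A,\rho_B$ be the \emph{empirical} eigenvalue
distributions of $A,B$, and let $w_A,w_B$ be the widths of the spectra (largest minus smallest eigenvalue). Put
\begin{equation}
D=\ln{\cal I}(A,B)-N^2F(\rho_A,\rho_B),\qquad T=Nw_Aw_B=w_aw_b .
\end{equation}
Define $\delta(n)$ and $\eta(n)$ by
\begin{equation}\label{barnes}
\ln c_n=\frac{n^2}2\ln n-\frac{3n^2}4+\frac n2\ln2\pi-\delta(n),\qquad
\ln n!=\Big(n+\frac12\Big)\ln n-n+\frac12\ln2\pi+\frac{\eta(n)}n .
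\end{equation}
The formulas of Barnes and Stirling give $\delta(n)=\frac1{12}\ln n+O(1)$ and $0<\eta(n)<\frac1{12}$. Throughout,
$C$ and $c$ are positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are
absolute unless stated otherwise.

\medskip\noindent{\bf Theorem.}
{\it (i) For all $N$ and all Hermitian $A,B$,
\begin{equation}\label{main}
|D|\le C\min\{N,\,1+\sqrt T\}.
\end{equation}
(ii) If $A$ or $B$ has $r$ distinct eigenvalues, with multiplicities $n_1,\dots,n_r$, then
\begin{equation}\label{atoms}
-\frac r{24}\le D\le\gamma+\frac r{24},\qquad \gamma=\sum_{s=1}^r\delta(n_s)-\delta(N).
\end{equation}
(iii) For all $N$ and all $T_0\ge CN$, there is a matrix $A=B$ with spectrum in $[0,\sqrt{T_0/N}]$, so that
$T\le T_0$, for which
\begin{equation}\label{optimal}
D\ge c\min\{N,\sqrt{T_0}\}-C .
\end{equation}}

Thus, for every sufficiently large fixed $K$, the largest value of $|N^{-2}\ln{\cal I}-F(\rho_A,\rho_B)|$ over
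$\|A\|,\|B\|\le K$ is of order exactly $N^{-3/2}$ as $N\to\infty$. The upper bounds allow atoms, gaps, outliers
and critical couplings.

The idea of the proof is to write $D=\frac12\Psi-\Gamma$, where $\Psi$ and $\Gamma$ are nonnegative and increase
whenever a gap between eigenvalues of $A$ is widened. We may then cut the spectra into blocks and send the blocks
infinitely far apart, at an explicit cost that is logarithmic in their sizes. About $\sqrt T$ blocks suffice to
make each of them weakly coupled. We first establish the monotonicity, then separate the blocks, then treat weak
coupling, and finally construct the example in (iii).

We identify vectors with diagonal matrices. If $a^{(m)}$ denotes $a$ with every entry repeated $m$ times, the
Guionnet-Zeitouni theorem gives
\begin{equation}\label{v}
D=u-v,\qquad v(a,b)=\lim_{m\to\infty}m^{-2}u(a^{(m)},mb^{(m)}).
\end{equation}
The function $v$ is continuous, convex in $a$, and satisfies $v(a^{(2)},2b^{(2)})=4v(a,b)$. The difference $D$ is
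unchanged by $a\leftrightarrow b$, by $(a,b)\to(ta,b/t)$, and by adding a constant to $a$ or to $b$. It vanishes
if $a$ or $b$ is constant.

We begin with some exact algebra. Take $a$ and $b$ strictly decreasing, and set
\begin{equation}
G=M^{-1},\qquad L=MbG,\qquad Z=[a,L],\qquad f=(1+Z)M,\qquad g_{ij}=G_{ji},\qquad p_{ij}=f_{ij}g_{ij}.
\end{equation}
Both $fG=1+Z$ and $Gf=1+[GaM,b]$ have unit diagonal, so all row and column sums of $p$ equal $1$. We have
$\partial_{a_i}\ln\det M=L_{ii}$ and $\partial_{b_j}L=(M+aMb-LaM)e_{jj}G=fe_{jj}G$, where $e_{jj}$ is a matrix
unit. Hence
\begin{equation}\label{mixed}
p_{ij}=\partial_{a_i}\partial_{b_j}u .
\end{equation}
Let $u^+_{ij}$ be the value of $u$, in size $N+1$, after a copy of $a_i$ is appended to $a$ and a copy of $b_j$
to $b$. Let $u^-_{ij}$ be its value after $a_i$ and $b_j$ are deleted, with $u=0$ in size zero. Writing
$\pi_{ij}=\prod_{k\ne i}(a_i-a_k)\prod_{l\ne j}(b_j-b_l)$, we have
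\begin{equation}\label{fg}
g_{ij}=\frac{(N-1)!}{\pi_{ij}}\,e^{u^-_{ij}-u},\qquad f_{ij}=\frac{\pi_{ij}}{N!}\,e^{u^+_{ij}-u},\qquad
p_{ij}=\frac1N\,e^{u^+_{ij}+u^-_{ij}-2u}.
\end{equation}
The first formula is Cramer's rule combined with Eq.~(\ref{hciz}). For the second, the Schur complement formula
for a bordered determinant gives
\[
e^{xy}-\sum_{k,l}e^{xb_l}G_{lk}e^{a_ky}=\frac1{N!}\prod_k(x-a_k)\prod_l(y-b_l)\;e^{u(a\cup x,\,b\cup y)-u},
\]
and we apply $\partial_x\partial_y$ at $(a_i,b_j)$. The third formula follows, and is a form of the Toda equation
for the HCIZ integral (see \cite{ZJ}). It shows that $p$ is a positive doubly stochastic matrix, which extends
smoothly to all real $a,b$. Our first monotone quantity is
\begin{equation}\label{Psi}
\Psi=2u-\sum_ia_i\partial_{a_i}u-\sum_{i,j}p_{ij}\theta_{ij},\qquad \theta_{ij}=\tfrac12(u^+_{ij}-u^-_{ij}).
\end{equation}
It is smooth, unchanged by adding a constant to $a$ or to $b$, and zero if $a$ or $b$ is constant. Substituting
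Eqs.~(\ref{hciz}), (\ref{fg}) and (\ref{barnes}), we can also write
\begin{gather}
\Psi=2\ln\det M-\Tr aL-\frac12\sum_{i,j}p_{ij}\ln\frac{f_{ij}}{g_{ij}}+\kappa_N,\label{Psi2}\\
\kappa_N=2\ln c_N+\binom N2-\frac N2\ln\big[N!\,(N-1)!\big]=\frac N2(\ln2\pi-1)-2\delta(N)-\eta(N).\label{kappa}
\end{gather}

Now keep $b$ fixed and move $a$ with a constant velocity $\dot a=\xi$, where $\xi_1\ge\dots\ge\xi_N$. Put
$\omega_{ik}=(\xi_i-\xi_k)/(a_i-a_k)\ge0$ and $Q=[\xi,L]$, so that $Q_{ii}=0$ and $Q_{ik}=\omega_{ik}Z_{ik}$ for
$i\ne k$. From $\dot M=\xi LM$ we get $\dot L=QL$ and $\dot Z=Q+QZ+[\xi,Z]L$, and therefore
\begin{equation}\label{flow}
\dot f=\xi fb+Qf,\qquad \dot G=-bG\xi-GQ .
\end{equation}
These are isomonodromic equations of Jimbo-Miwa-M\^ori-Sato type \cite{JMMS,Har}. The next computation is an
instance of the relation between tau functions and classical actions studied by Its and Prokhorov \cite{IP}; what
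we need is that its outcome has a sign. With $R=\sum_{i<k}(\xi_i-\xi_k)(a_i-a_k)L_{ik}L_{ki}$, one has
$\Tr aQL=\Tr\xi ZL=R$ and $\Tr QZ=-2R$. Since $fG=1+Z$ and $fbG=(1+Z)L$,
\[
\frac{\rm d}{{\rm d}t}\big(2\ln\det M-\Tr aL\big)=\Tr\xi L-R=\frac12\Tr\big(\dot fG-f\dot G\big).
\]
The row and column sums of $\dot p$ vanish, so Eqs.~(\ref{Psi2}) and (\ref{fg}) give
$\dot\Psi=-\sum_{i,j}\dot p_{ij}\theta_{ij}$. For indices $i,j,k,l$, set
\[
W=\sqrt{p_{ij}p_{kl}p_{il}p_{kj}},\qquad \Theta=\theta_{ij}+\theta_{kl}-\theta_{il}-\theta_{kj}.
\]
Under either exchange $i\leftrightarrow k$ or $j\leftrightarrow l$, $W$ is even and $\Theta$ is odd. By
Eq.~(\ref{fg}), $f_{ij}f_{kl}g_{il}g_{kj}=We^{\Theta}$. Using $Z_{ik}=\sum_lf_{il}g_{kl}$ for $i\neq k$ in
Eq.~(\ref{flow}), we find $\dot p_{ij}=-2\sum_{k\ne i}\sum_l\omega_{ik}W\sinh\Theta$. After symmetrization,
\begin{equation}\label{Psidot}
\dot\Psi=\sum_{i<k}\omega_{ik}\sum_{j,l}W\,\Theta\sinh\Theta\ \ge\ 0 .
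\end{equation}
The derivative $\dot u=\Tr\xi L-\sum_{i<k}\omega_{ik}$ can be expressed in the same terms. Indeed
$\sum_{i,j}\xi_ip_{ij}b_j=\Tr\xi L+R$, while $-R=\sum_{i<k}\omega_{ik}Z_{ik}Z_{ki}$ and
$Z_{ik}Z_{ki}=\sum_{j,l}W\cosh\Theta$. For a doubly stochastic matrix $q$, define
\begin{equation}
H(q)=\sum_{i,j}\xi_iq_{ij}b_j+\sum_{i<k}\omega_{ik}\Big[\Big(\sum_j\sqrt{q_{ij}q_{kj}}\Big)^2-1\Big].
\end{equation}
Since $2(\cosh\Theta-1)\le\Theta\sinh\Theta$, we obtain
\begin{equation}\label{udot}
\dot u=H(p)+\sum_{i<k}\omega_{ik}\sum_{j,l}W(\cosh\Theta-1)\ \le\ H(p)+\tfrac12\dot\Psi .
\end{equation}

The link with Matytsin's functional is that the right derivative of $v$ along the same motion satisfies
\begin{equation}\label{vdot}
\dot v\ge H(q)\qquad\text{for every positive doubly stochastic }q .
\end{equation}
To prove this we use the Dunkl kernel $E(x,y)$, $x,y\in\mathbb R^n$, of the symmetric group $S_n$ with
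multiplicity one. We need the following standard facts \cite{Dun,Ros} (see also \cite[Sec.~2.2]{HM}). The kernel is
analytic and satisfies $E(tx,y)=E(x,ty)$. As a function of $y$, it is the Laplace transform of a probability
measure on the convex hull of $S_nx$. The positive numbers $\Phi_\sigma=E(x,\sigma y)$, $\sigma\in S_n$, have
average $e^{u(x,y)}$. Finally, their derivatives with respect to $x$ in a direction $\zeta$ are
\begin{equation}\label{dunkl}
\partial_\zeta\ln\Phi_\sigma=\langle\zeta,\sigma y\rangle+\sum_{\alpha<\alpha'}
\frac{\zeta_\alpha-\zeta_{\alpha'}}{x_\alpha-x_{\alpha'}}
\Big(\frac{\Phi_{(\alpha\alpha')\sigma}}{\Phi_\sigma}-1\Big),
\end{equation}
where the terms with $\zeta_\alpha=\zeta_{\alpha'}$ are absent. For $\zeta=x$, the Laplace representation bounds
the left side by $|x||y|$, in Euclidean norms. Every ratio in Eq.~(\ref{dunkl}) is thus at most $n^2+2|x||y|$,
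first for distinct $x_\alpha$ and then for all $x$ by continuity. Any two permutations differ by fewer than $n$
transpositions, so
\begin{equation}\label{harnack}
|\ln\Phi_\sigma-u(x,y)|\le n\ln\big(n^2+2|x||y|\big).
\end{equation}

Take $n=mN$, $x=a^{(m)}$, $y=mb^{(m)}$ and $\zeta=\xi^{(m)}$. A permutation $\sigma$ matches the copies of the
$a_i$ with the copies of the $b_j$. Let $n_{ij}$ count the matched pairs of type $(i,j)$, and give $\sigma$ the
probability $P_\sigma\propto\prod_{i,j}q_{ij}^{n_{ij}}$. The table $(n_{ij})$, whose margins all equal $m$, then
has a law proportional to $\prod q_{ij}^{n_{ij}}/n_{ij}!$. By Stirling's formula and the positivity of relative
entropy, $n_{ij}/m\to q_{ij}$ in probability as $m\to\infty$. For a transposition $\tau$, pairing $\sigma$ with
$\tau\sigma$ gives the Donsker-Varadhan type bound \cite{DV}
\[
\sum_\sigma P_\sigma\frac{\Phi_{\tau\sigma}}{\Phi_\sigma}\ \ge\ \sum_\sigma P_\sigma\sqrt{\frac{P_{\tau\sigma}}{P_\sigma}} .
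\]
The sum of $\sqrt{P_{\tau\sigma}/P_\sigma}$ over the $m^2$ transpositions that exchange a copy of $a_i$ with a
copy of $a_k$ is $\sum_{j,l}n_{ij}n_{kl}\sqrt{q_{il}q_{kj}/(q_{ij}q_{kl})}$. As $\omega_{ik}\ge0$, averaging
Eq.~(\ref{dunkl}) yields
\[
\frac{\rm d}{{\rm d}t}\,\frac1{m^2}\sum_\sigma P_\sigma\ln\Phi_\sigma\ \ge\ H(q)-o(1)\qquad(m\to\infty),
\]
uniformly on compact time intervals, for fixed $q$. We integrate in time and let $m\to\infty$. The right side of
Eq.~(\ref{harnack}) is $o(m^2)$, so the increment of $v$ over any such interval is at least $\int H(q)\,{\rm d}t$.
This proves Eq.~(\ref{vdot}).

Our second monotone quantity is
\begin{equation}
\Gamma=\tfrac12\Psi-D=\tfrac12\Psi-u+v .
\end{equation}
It is absolutely continuous along the motion, because $v$ is convex. Equation (\ref{udot}), together with
Eq.~(\ref{vdot}) for $q=p$, gives $\dot\Gamma\ge0$. Both $\Psi$ and $\Gamma$ vanish at $a=0$. Following the ray
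$ta$, $0<t\le1$, we conclude that
\begin{equation}\label{sandwich}
\Psi\ge0,\qquad\Gamma\ge0,\qquad-\Gamma\le D\le\tfrac12\Psi .
\end{equation}
By continuity this holds for all $a,b$.

We now separate the blocks. Split $\{1,\dots,N\}$ into consecutive intervals $J_1,\dots,J_r$ of sizes
$n_1,\dots,n_r$, and define $\gamma$ as in Eq.~(\ref{atoms}). A subscript $s$ will refer to the system
$(a_i,b_i)_{i\in J_s}$, of size $n_s$. We claim that for all nonincreasing $a,b$,
\begin{equation}\label{subadd}
\Psi\le\sum_s\Psi_s+2\gamma+\frac r{12},\qquad \Gamma\le\sum_s\Gamma_s+\frac r{24}.
\end{equation}
By continuity we may take $a,b$ strictly decreasing. Replace $a$ by $a+t\xi$, with $\xi_i=-s$ for $i\in J_s$.
The quantities $\Psi_s$, $D_s$, $\Gamma_s$ do not depend on $t$. By monotonicity, it is enough to prove
Eq.~(\ref{subadd}) in the limit $t\to\infty$.

Choose numbers $z_s$ such that $z_s-z_{s+1}$ lies strictly between the values of $b$ on $J_s$ and those on
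$J_{s+1}$. Put $\lambda_i=z_s$ for $i\in J_s$, and $\lambda'_j=\max_s(-sb_j-z_s)$. Then
$\xi_ib_j\le\lambda_i+\lambda'_j$, with equality exactly when $i$ and $j$ are in the same block. Therefore
$\tilde M=e^{-t\lambda}Me^{-t\lambda'}$ converges exponentially fast to the block diagonal matrix
$\bigoplus_sM_s$, the blocks being evaluated at $t=0$. Likewise $\tilde L=\tilde Mb\tilde M^{-1}$ converges
exponentially fast to $\bigoplus_sL_s$, which commutes with $\xi$. It follows that
\[
e^{-t\lambda}fe^{-t\lambda'}=(1+[a+t\xi,\tilde L])\tilde M\to\bigoplus_sf_s,\qquad
e^{t\lambda}ge^{t\lambda'}\to\bigoplus_sg_s .
\]
We have $\sum_i(\lambda_i+\lambda_i')=\langle\xi,b\rangle$, and $xy\ln|x/y|\to0$ as $x,y\to0$. Hence each of
the three quantities $\ln\det M$, $\Tr(a+t\xi)L$ and $\frac12\sum p_{ij}\ln(f_{ij}/g_{ij})$ equals
$t\langle\xi,b\rangle$, plus the sum of its values on the blocks at $t=0$, plus $o(1)$. The terms linear in $t$
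cancel in Eq.~(\ref{Psi2}), and Eq.~(\ref{kappa}) gives
\begin{equation}\label{Psilim}
\lim_{t\to\infty}\Psi=\sum_s\Psi_s+2\gamma+\sum_s\eta(n_s)-\eta(N).
\end{equation}
This proves the first half of Eq.~(\ref{subadd}).

For the second half, Eq.~(\ref{hciz}) gives
\begin{equation}\label{factor}
u=\sum_su_s+\ln\frac{c_N}{\prod_sc_{n_s}}-{\sum_{i<k}}'\ln\big[(a_i-a_k)(b_i-b_k)\big]+\ln{\cal P},\qquad
{\cal P}=\frac{\det M}{\prod_s\det M_s},
\end{equation}
where the primed sum is over the $(N^2-\sum_sn_s^2)/2$ pairs in different blocks. By the Karlin-McGregor formula
\cite{KM}, $\det M/\prod_iM_{ii}$ is the probability that independent standard Brownian bridges from $a_i$ to
$b_i$, in unit time, do not meet. So ${\cal P}$ is the probability that $r$ independent families of
nonintersecting bridges, one for each block, avoid one another. In particular ${\cal P}\le1$. The resulting upper
bound on $u$ extends by continuity to entries that coincide within blocks. Apply it to $(a^{(m)},mb^{(m)})$,
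divide by $m^2$, and use Eq.~(\ref{barnes}). The terms in $\ln m$ cancel, and in the limit
\[
v\le\sum_sv_s+\ln\frac{c_N}{\prod_sc_{n_s}}-\gamma-{\sum_{i<k}}'\ln\big[(a_i-a_k)(b_i-b_k)\big].
\]
Subtracting this from Eq.~(\ref{factor}), we get
\begin{equation}\label{Dlow}
D\ge\sum_sD_s+\gamma+\ln{\cal P}.
\end{equation}
Along $a+t\xi$ we have ${\cal P}\to1$, by the convergence of $\tilde M$. Equations (\ref{Psilim}) and
(\ref{Dlow}) then complete the proof of Eq.~(\ref{subadd}).

Part (ii) of the theorem follows at once. By symmetry we may assume that $B$ has $r$ distinct eigenvalues. If the
blocks are the level sets of $b$, then $\Psi_s=\Gamma_s=0$, and Eqs.~(\ref{sandwich}) and (\ref{subadd}) give
Eq.~(\ref{atoms}). For general $a,b$, blocks of size one give
\begin{equation}\label{linear}
\Psi\le CN,\qquad\Gamma\le N/24,
\end{equation}
and hence the bound $|D|\le CN$ in (i).

To reach $\sqrt T$ we need an estimate at weak coupling. We claim that a system of size $n$ with
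$\sum_ia_i=\sum_jb_j=0$ and $T\le2n^{1/3}$ satisfies
\begin{equation}\label{weak}
\Psi=O(1),\qquad u=\frac{|a|^2|b|^2}{2n^2}+O(1).
\end{equation}
For $n\le4$ this follows from Eq.~(\ref{linear}) and $|a_ib_j|\le T$, so let $n\ge5$. Call a system
\emph{admissible} if its two vectors have entries in $[\min a,\max a]$ and $[\min b,\max b]$ respectively. For an
admissible system $(a',b')$ of size $n'$, put
\[
\Box^\pm=u^\pm_{ij}+u^\pm_{kl}-u^\pm_{il}-u^\pm_{kj},\qquad\text{so that}\qquad \Theta=\tfrac12(\Box^+-\Box^-).
\]
These vanish if $i=k$ or $j=l$. Otherwise,
\begin{equation}\label{box}
\Box^\pm=\int_{a'_k}^{a'_i}{\rm d}x\int_{b'_l}^{b'_j}{\rm d}y\;\partial_x\partial_y\,u(a''\cup x,b''\cup y),
\end{equation}
where $(a'',b'')$ is $(a',b')$ for the sign $+$, and is $(a',b')$ with $a'_i,a'_k,b'_j,b'_l$ deleted for the sign
$-$. By Eq.~(\ref{mixed}), the integrand is an entry of the matrix $p$ of an admissible system of size $n'\pm1$.
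In the other direction, Eq.~(\ref{fg}) expresses $p$ in terms of $\Box^\pm$:
\begin{equation}\label{average}
n'p_{ij}=\sum_{k,l}p_{ij}p_{kl}=\sum_{k,l}p_{il}p_{kj}\,e^{\Box^++\Box^-},\qquad \sum_{k,l}p_{il}p_{kj}=1 .
\end{equation}

We alternate between these two relations, starting from a crude bound. Let $X=\Omega b'\Omega^\dag$ have the Haar
law tilted by $e^{\Tr a'X}$. Then $\partial_{a'_i}u=\mathbb E X_{ii}$, and integration by parts on the group gives
the Ward identity $\mathbb E(X_{ii}-X_{kk})=(a'_i-a'_k)\,\mathbb E|X_{ik}|^2$. Averaging over $k$ and using
$\sum_{k\ne i}|X_{ik}|^2\le w_b^2$, we find
\[
\Big|\partial_{a'_i}u-\frac1{n'}\sum_jb'_j\Big|\le\frac{w_aw_b^2}{n'} .
\]
Perform the $y$ integration in Eq.~(\ref{box}) and insert this bound. For every admissible system with
$|n'-n|\le2$ we get $\Box^\pm=O((T+T^2)/n)=O(1)$, and then $p_{ij}=O(1/n)$ by Eq.~(\ref{average}). For
$|n'-n|\le1$, Eq.~(\ref{box}) now gives $\Box^\pm=O(T/n)$, and Eq.~(\ref{average}) gives $n'p_{ij}=1+O(T/n)$. One
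more round, for the system $(a,b)$ itself and with $\varepsilon=T(1+T)/n^2$, yields
\begin{equation}
\Box^\pm=\frac{(a_i-a_k)(b_j-b_l)}n+O(\varepsilon),\qquad \Theta=O(\varepsilon),\qquad
np_{ij}=1+\frac{2a_ib_j}n+O(\varepsilon).
\end{equation}
The last estimate uses the centering of $a$ and $b$. Apply these estimates to $(ta,b)$, $0<t\le1$, for which the
errors are $O(t\varepsilon)$. Since $\sum_{j,l}W\le1$, Eqs.~(\ref{Psidot}) and (\ref{mixed}), together with
$u(ta,b)=u(a,tb)$, give
\[
t\frac{\rm d}{{\rm d}t}\Psi(ta,b)=O(t^2n^2\varepsilon^2),\qquad
\Big(t\frac{\rm d}{{\rm d}t}\Big)^2u(ta,b)=t\sum_{i,j}a_ib_j\,p_{ij}(ta,b)
=\frac{2t^2|a|^2|b|^2}{n^2}+O(t^2nT\varepsilon).
\]
Both error terms are $O(t^2)$ when $T\le2n^{1/3}$. Integrating from $t=0$ proves Eq.~(\ref{weak}).

If $T\le n^{1/3}$, then after centering Eq.~(\ref{weak}) applies both to $(a,b)$ and to the doubled system
$(a^{(2)},2b^{(2)})$. Doubling multiplies the main term by $4$, as it does $v$. Hence
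$D(a,b)=\frac14D(a^{(2)},2b^{(2)})+O(1)$, and Eq.~(\ref{sandwich}) gives
\begin{equation}\label{double}
\Psi(a,b)\le C,\qquad\Gamma(a,b)\le C+\tfrac14\,\Gamma(a^{(2)},2b^{(2)})\qquad\text{if }T\le n^{1/3}.
\end{equation}

We can now finish the proof of (i). Given nonincreasing $a,b$ of size $N$, build the blocks in order, adding
indices to the current block until one more would violate $T_s\le n_s^{1/3}$. For $s<r$, the block $J_s$ enlarged
by the next index has a product of widths greater than $n_s^{1/3}$. The widths of these enlarged blocks sum to at
most $w_a$ and $w_b$, and the same is true of the blocks themselves. The Cauchy-Schwarz inequality gives
\begin{equation}\label{count}
\sum_{s<r}n_s^{1/6}\le\sqrt T,\qquad r\le1+\sqrt T,\qquad\sum_{s\le r}\sqrt{T_s}\le\sqrt T .
\end{equation}
Since $\delta(n)\le Cn^{1/6}$ and $\delta(n_r)-\delta(N)\le C$, we have $\gamma\le C(1+\sqrt T)$. Equations
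(\ref{subadd}) and (\ref{double}) then show that $\Psi\le C(1+\sqrt T)$.

For $\Gamma$ we iterate. Suppose that
\begin{equation}\label{induct}
\Gamma\le\Lambda_k(1+\sqrt T)+2^{-k}N
\end{equation}
holds for all systems of all sizes. By Eq.~(\ref{linear}), this is true for $k=0$ with $\Lambda_0=0$. Applying it
to the doubled blocks, and using Eqs.~(\ref{subadd}), (\ref{double}) and (\ref{count}), we obtain
\[
\Gamma\le Cr+\frac14\sum_s\Big[\Lambda_k\big(1+\sqrt{2T_s}\big)+2^{-k}\,2n_s\Big]
\le\Big(C+\frac{1+\sqrt2}4\Lambda_k\Big)(1+\sqrt T)+2^{-k-1}N .
\]
So Eq.~(\ref{induct}) holds for $k+1$ with $\Lambda_{k+1}=C+\frac{1+\sqrt2}4\Lambda_k$. This sequence is bounded,
because $1+\sqrt2<4$. Letting $k\to\infty$ gives $\Gamma\le C(1+\sqrt T)$, and Eq.~(\ref{sandwich}) proves (i).

The example for (iii) consists of one large cluster and a ladder of outliers. Let $1\le n\le N/2$ and $h>2$. Take
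$a=b$, with $a_i=h+4(n-i)$ for $i\le n$, and with the other $N-n$ entries distinct in $[-\epsilon,0]$. In
Eq.~(\ref{Dlow}) we use $n$ blocks of size one and one block $a'$ of size $N-n$. Each of the $n$ single bridges
stays at distance less than $2$ from its starting point with probability at least $1-2e^{-8}$. By Dyson's
construction \cite{Dys} (see \cite[Sec.~2.1]{BGH} for the bridge), the last family is the eigenvalue process of
$(1-t)a'+t\,\Omega a'\Omega^\dag+Y_t$. Here $\Omega$ is a random unitary matrix, and $Y$ is a Hermitian Brownian
bridge from $0$ to $0$ whose entries have unit diffusion rate. The first two terms are negative semidefinite.
Doob's inequality and the usual bound on the norm of a GUE matrix give $\sup_t\|Y_t\|\le C_0\sqrt N$ with
probability at least $1/2$, for an absolute constant $C_0$. With $h=2+C_0\sqrt N$, we therefore have
${\cal P}\ge\frac12(1-2e^{-8})^n$. As $\epsilon\to0$ all the $D_s$ tend to zero, and the limiting configuration
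satisfies
\begin{equation}
D\ge n\big[\delta(1)+\ln(1-2e^{-8})\big]+\delta(N-n)-\delta(N)-\ln2\ \ge\ \frac n6-C,
\end{equation}
since $\delta(1)=\frac12\ln2\pi-\frac34=0.1689\ldots$ Its entries lie in $[0,h+4n]$. Given $T_0\ge4h^2$, choose
$n=\lfloor\min\{N/2,\sqrt{T_0}/8\}\rfloor$ and $A=B=a/\sqrt N$, or $A=B=0$ if $n=0$. This proves (iii).

In summary, in the unitary case Matytsin's functional of the empirical spectra gives $\ln{\cal I}$ to within
$O(\sqrt N)$ for all matrices of bounded norm. Beyond a fixed size of the spectra this cannot be improved, because
there is room for a number of order $\sqrt N$ of isolated eigenvalue trajectories, each of which contributes a
constant. In particular, an expansion of $N^{-2}\ln{\cal I}$ in powers of $N^{-2}$ around $F(\rho_A,\rho_B)$
cannot hold uniformly over such spectra. The proof also provides a way to compute $F$ with a guaranteed error: if
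$B$ has $r$ distinct eigenvalues, the finite-size quantity $N^{-2}(u-\Psi/2)$ is a lower bound for
$F(\rho_A,\rho_B)$, and is within $r/(24N^2)$ of it. We leave two questions open. We do not know whether $D$ is
always nonnegative. Our argument also relies on the determinant in Eq.~(\ref{hciz}), and does not cover the
orthogonal and symplectic integrals.

\begin{thebibliography}{99}
\bibitem{HC} Harish-Chandra, Amer. J. Math. {\bf 79}, 87 (1957).
\bibitem{IZ} C. Itzykson and J.-B. Zuber, J. Math. Phys. {\bf 21}, 411 (1980).
\bibitem{Mat} A. Matytsin, Nucl. Phys. B {\bf 411}, 805 (1994).
\bibitem{GZ} A. Guionnet and O. Zeitouni, J. Funct. Anal. {\bf 188}, 461 (2002); addendum, {\bf 216}, 230 (2004).
\bibitem{Gui} A. Guionnet, Commun. Math. Phys. {\bf 244}, 527 (2004).
\bibitem{BGH} S. Belinschi, A. Guionnet, and J. Huang, \emph{Large deviation principles via spherical integrals},
arXiv:2004.07117.
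\bibitem{MM} A. Maillard and J.-C. Mourrat, \emph{Efficient computation of the asymptotics of extensive-rank HCIZ
integrals}, arXiv:2609.07771.
\bibitem{BBMP} J. Bun, J.-P. Bouchaud, S. N. Majumdar, and M. Potters, Phys. Rev. Lett. {\bf 113}, 070201 (2014).
\bibitem{HM} J. Huang and C. McSwiggen, \emph{Asymptotics of generalized Bessel functions and weight multiplicities
via large deviations of radial Dunkl processes}, arXiv:2305.04131.
\bibitem{Col} B. Collins, Int. Math. Res. Not. {\bf 2003}, 953 (2003).
\bibitem{GGN} I. P. Goulden, M. Guay-Paquet, and J. Novak, \emph{Monotone Hurwitz numbers and the HCIZ integral},
arXiv:1107.1015.
\bibitem{GN} A. Guionnet and J. Novak, J. Funct. Anal. {\bf 268}, 2851 (2015).
\bibitem{Nov} J. Novak, \emph{On the complex asymptotics of the HCIZ and BGW integrals}, arXiv:2006.04304.
\bibitem{GM} A. Guionnet and M. Ma\"ida, J. Funct. Anal. {\bf 222}, 435 (2005).
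\bibitem{HK} J. Husson and J. Ko, \emph{Spherical integrals of sublinear rank}, arXiv:2208.03642.
\bibitem{ZJ} P. Zinn-Justin, \emph{HCIZ integral and 2D Toda lattice hierarchy}, arXiv:math-ph/0202045.
\bibitem{JMMS} M. Jimbo, T. Miwa, Y. M\^ori, and M. Sato, Physica D {\bf 1}, 80 (1980).
\bibitem{Har} J. Harnad, Commun. Math. Phys. {\bf 166}, 337 (1994).
\bibitem{IP} A. R. Its and A. Prokhorov, \emph{On some Hamiltonian properties of the isomonodromic tau functions},
arXiv:1803.04212.
\bibitem{Dun} C. F. Dunkl, Canad. J. Math. {\bf 43}, 1213 (1991).
\bibitem{Ros} M. R\"osler, Duke Math. J. {\bf 98}, 445 (1999).
\bibitem{DV} M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. {\bf 28}, 1 (1975).
\bibitem{KM} S. Karlin and J. McGregor, Pacific J. Math. {\bf 9}, 1141 (1959).
\bibitem{Dys} F. J. Dyson, J. Math. Phys. {\bf 3}, 1191 (1962).
\end{thebibliography}

\end{document}
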